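# Optimal Time-Invariant Mechanisms for Bayesian Differential Privacy on an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian differential privacy asks that any fixed test of a system's output respond similarly to most pairs of inputs drawn from a prior. For linear systems, a sufficient level of Gaussian noise is known, but it grows with the horizon and gives no information about other mechanisms. We prove a sharp converse for stationary, weakly mixing priors and confidence levels above 3/4. Every time-invariant mechanism with weakly mixing randomness that is private at all horizons has input-output maximal correlation at most a number $\rho_*$, which depends only on the privacy parameters. For Gaussian priors, Gaussian noise attains this bound. It follows that, for stable linear plants and quadratic costs, linear control with Gaussian noise is optimal among nonlinear time-invariant controllers, and privacy leaves exactly the fraction $\rho_*^2$ of the achievable reduction in tracking cost. As $\delta\to0$, the same fraction is asymptotically attained for invertible linear processes with i.i.d. innovations of finite variance. Mechanisms without time invariance can do strictly better, but only by a bounded factor in signal-to-noise ratio if their accuracy must hold with probability tending to one.

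## I. Introduction

A control system that publishes its output also discloses something about the signals that drive it. Differential privacy [1] quantifies such disclosure, and it has been developed for filters and controllers in [2], [3]. Its guarantee concerns nearby inputs, so unusual trajectories need separate treatment [4].

Building on [5], Sugiura, Ito and Kashima [6] proposed Bayesian differential privacy (BDP) for dynamical systems, in which two entire trajectories are drawn independently from a prior. They gave a sufficient condition on Gaussian noise and showed that the least noise meeting it has the covariance of the signal, up to a factor. That factor diverges with the horizon, and they left the infinite horizon open. Their design problem also raises a broader question. What is the smallest loss of performance that BDP forces when nonlinear processing and non-Gaussian noise are allowed?

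Related questions have been answered for other privacy measures. Under conventional differential privacy, Gaussian noise is asymptotically optimal among additive noises in high dimension when $\delta$ is small [7]; see also the central limit theorem of [8]. Linear Gaussian policies are optimal when leakage is measured by directed information [9]. In [10], a bound on maximal correlation is adopted as the definition of privacy. None of these works gives a lower bound under BDP.

This study answers the question for stationary, weakly mixing priors and confidence $\gamma>3/4$.

- At all horizons, BDP forces the maximal correlation of a time-invariant mechanism to be at most $\rho_*$. For jointly Gaussian signals the bound is also sufficient (Theorem 7).
- For Gaussian priors, this gives the exact minimum unbiased noise and the exact optimal tracking cost over time-invariant mechanisms, and the optimality of linear Gaussian control (Theorems 10–12).
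- As $\delta\to0$, the tracking formula extends to invertible linear processes with i.i.d. innovations of finite variance, including heavy-tailed ones (Theorem 13).
- Arbitrary mechanisms whose accuracy holds with probability tending to one gain at most a bounded factor. The factor tends to one as $\gamma\to1$, but it does not always equal one (Theorem 8 and Example 9).

Section II recalls BDP and defines $\rho_*$. Section III proves the converse results, and Section IV applies them to design. Section V gives numerical values, and Section VI concludes.

*Notations:* For a signal $y$ on $\mathbb Z$, we write $Y_T=[y(0);\cdots;y(T)]$, and $y(t+\cdot)$ is the shifted signal. A prime on a random object denotes an independent copy. The letter $G$ denotes a standard Gaussian vector. The standard normal distribution function is $\Phi$, its density is $\phi$, and $\mathsf Q=1-\Phi$. For $s,t\ge0$,
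$$
\mathsf Q(s+t)\le2\mathsf Q(s)\mathsf Q(t),\qquad \mathsf Q(t)\le\tfrac12e^{-t^2/2},\qquad \phi(t)\le(t+1)\mathsf Q(t).\tag{1}
$$
If $h$ takes values in $[0,1]$ and $0<\mathbb Eh(G)<1$, the Neyman–Pearson lemma gives
$$
|\Phi^{-1}(\mathbb Eh(G+v))-\Phi^{-1}(\mathbb Eh(G))|\le|v|.\tag{2}
$$
By Gaussian isoperimetry [11], an $\ell$-Lipschitz function of $G$ exceeds its median by more than $t$ with probability at most $\mathsf Q(t/\ell)$.

## II. Bayesian differential privacy for dynamical systems

Fix $\varepsilon>0$, $0<\delta<1/2$ and $3/4<\gamma<1$. Put $\beta=1-\gamma$ and $\psi(v)=e^\varepsilon v+\delta$. For a random variable $f$ in $[0,1]$, define
$$
V(f)=\mathbb P[f>\psi(f')].
$$
Because the inequality is strict, $V$ is lower semicontinuous under convergence in law.

**Definition 1 ([6]).** A mechanism with random private input $u$ and output $Y_T$ is *BDP at $T$* if
$$
V\bigl(\mathbb P[Y_T\in\mathcal S\mid u]\bigr)\le\beta\quad\text{for every Borel set }\mathcal S.
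$$

In [6], the system is causal and starts at rest, so conditioning on $u$ and on $U_T$ agree. The restriction $\gamma>3/4$ loses nothing of interest. A noiseless mechanism has $f\in\{0,1\}$ and $V(f)\le1/4$, so it meets the definition whenever $\gamma\le3/4$.

Our benchmark is the white Gaussian channel. For $0\le\rho<1$, let
$$
\mathcal K_\rho h(x)=\mathbb E\,h\bigl(\rho x+\sqrt{1-\rho^2}\,G\bigr),\qquad
\Psi(\rho)=\sup_{d,h}V(\mathcal K_\rho h(G)),
$$
where the supremum is over all dimensions $d$ and all Borel $h:\mathbb R^d\to[0,1]$. Define
$$
\rho_*=\sup\{\rho:\Psi(\rho)\le\beta\},\qquad L_*=\rho_*/\sqrt{1-\rho_*^2}.
$$
These numbers depend only on $(\gamma,\varepsilon,\delta)$. To estimate them, let $\mu>0$ be the unique solution of
$$
\max_t\{\Phi(t+\mu)-e^\varepsilon\Phi(t)\}=\delta.\tag{3}
$$
The maximum is attained at $t=-\tau$, where $\tau=\mu/2+\varepsilon/\mu$. Equation (3) is the exact calibration of the conventional Gaussian mechanism [12].

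Let $\rho_{\rm lin}(u;y)$ be the supremum of the correlation between a finite linear combination of samples of $u$ and one of samples of $y$.

**Lemma 2.**

(a) The supremum defining $\Psi$ may be restricted to indicators of finite unions of boxes.

(b) If $u$ and $Y_T$ are jointly Gaussian and $\rho_{\rm lin}(u;Y_T)\le\rho<1$, then $V(\mathbb P[Y_T\in\mathcal S\mid u])\le\Psi(\rho)$ for every $\mathcal S$.

(c) For $0<\rho<1$ and $L=\rho/\sqrt{1-\rho^2}$,
$$
\mathsf Q\Bigl(\frac{\mu}{2L}\Bigr)^2\le\Psi(\rho)\le\mathsf Q\Bigl(\frac{\mu}{\sqrt2L}\Bigr).\tag{4}
$$

(d) We have $\Psi(\rho)\le\beta$ if and only if $\rho\le\rho_*$, and
$$
\frac{\mu}{\sqrt2\,\mathsf Q^{-1}(\beta)}\le L_*\le\frac{\mu}{2\,\mathsf Q^{-1}(\sqrt\beta)}.\tag{5}
$$

*Proof.* (a) Divide $[-k,k]^d$ into cubes of side $1/k$. In each cube, keep a box whose relative volume is the average of $h$ over the cube. The union $A_k$ of these boxes satisfies $\int(1_{A_k}-h)p\to0$ for every integrable $p$. Thus $\mathcal K_\rho1_{A_k}\to\mathcal K_\rho h$ pointwise, and lower semicontinuity applies.

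(b) Whiten $Y_T$ on its support and diagonalize the covariance of its conditional mean. The coordinates then have the form $\rho_iG_i+\sqrt{1-\rho_i^2}Z_i$, where $\rho_i\le\rho$, the term $\rho_iG_i$ is the conditional mean, and $Z$ is independent standard Gaussian noise. In each coordinate, $\mathcal K_{\rho_i}=\mathcal K_\rho\mathcal K_{\rho_i/\rho}$, with $\mathcal K_1$ the identity. Hence the conditional probability has the form $\mathcal K_\rho h(G)$. The case $\rho=0$ is immediate.

(c) Apart from trivial $h$, the function $F=\Phi^{-1}\circ\mathcal K_\rho h$ is $L$-Lipschitz by (2). By (3), the event defining $V$ requires $F(G)-F(G')>\mu$. This difference is $\sqrt2L$-Lipschitz and has median zero, which gives the upper bound. For the lower bound, take the indicator of a half-line with $\mathcal K_\rho h(x)=\Phi(Lx-\tau+\mu/2)$. The event occurs whenever $G>\mu/(2L)$ and $G'<-\mu/(2L)$.

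(d) The identity in (b) shows that $\Psi$ is nondecreasing. It is lower semicontinuous because $\mathcal K_\rho h(x)$ is continuous in $\rho$. The claims now follow from (4). ∎

The ratio of the two bounds in (5) tends to one as $\gamma\to1$.

## III. Fundamental limit for nonlinear mechanisms

### A. Formulation

A stationary process is *weakly mixing* if it is jointly ergodic with an independent copy of itself. We use the following standard facts [13]. Every i.i.d. process is weakly mixing. The property is preserved by taking independent processes together and by applying time-invariant measurable maps. A centered, square-integrable, weakly mixing process has a spectral measure without atoms. For Gaussian processes, the converse holds as well.

**Assumption 3.** The private signal $u$ is an $\mathbb R^m$-valued stationary, weakly mixing process on $\mathbb Z$.

This assumption is in force from now on. It covers the steady state of the filtered white noise in [6] when the filter is stable.

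**Definition 4.** A mechanism is *time-invariant* if
$$
y(t)=F\bigl(u(t+\cdot),\omega(t+\cdot)\bigr),
$$
where $F$ is a measurable map into a Euclidean space and $\omega$ is a stationary, weakly mixing process independent of $u$.

The map $F$ may be nonlinear, discontinuous and noncausal, and it may have infinite memory. Periodic mechanisms, such as block quantizers, become time-invariant when each period is treated as one sample.

**Remark 5.** In Definition 1, the set $\mathcal S$ is fixed before the inputs are drawn. The sufficient condition of [6] gives a stronger property, in which $\mathcal S$ may depend on $(u,u')$. No informative time-invariant mechanism has that property at all horizons. Indeed, if $y$ and $u$ are dependent, there are bounded centered functions $k(u)$ and $h(y)$ of finitely many samples with covariance $c>0$. Consider the event that the time average of $k(u(t+\cdot))h(y(t+\cdot))$ exceeds $c/2$. By the ergodic theorem, its probability tends to one when $y$ is generated from $u$, and to zero when $y$ is generated from $u'$. The negative expectation in [6] is therefore correct for the stronger property. For Definition 1, finite noise will turn out to suffice.

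### B. Sharp condition on the maximal correlation

The maximal correlation of the two entire signals is
$$
\rho_{\max}(u;y)=\sup_h\Bigl(\frac{\operatorname{Var}\mathbb E[h(y)\mid u]}{\operatorname{Var}h(y)}\Bigr)^{1/2},
$$
where $h(y)$ ranges over random variables of finite, positive variance. It is zero if there are none. Clearly $\rho_{\rm lin}\le\rho_{\max}$.

Our attacks use randomly chosen tests. Let $a$ be a vector-valued function of $Y_T$. Let $\Theta$ be an independent matrix with $d$ rows and i.i.d. standard normal entries. Write $\nu_T$ for the conditional law of $\Theta a$ given $(u,\Theta)$. Write $\widetilde\nu_T$ for the corresponding law with input $u'$ and the same $\Theta$.

**Lemma 6.** Suppose that BDP holds along a sequence of horizons on which $(\nu_T,\widetilde\nu_T)$ converges in law to an i.i.d. pair $(\nu,\nu')$ of random probability measures. Then $V(\nu(A))\le\beta$ for every Borel set $A$ with $\nu(\partial A)=0$ almost surely.

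*Proof.* For fixed $\Theta$, apply Definition 1 to the set $\{\Theta a\in A\}$. Averaging over $\Theta$ gives $\mathbb P[\nu_T(A)>\psi(\widetilde\nu_T(A))]\le\beta$. The continuous mapping and portmanteau theorems give the claim. ∎

**Theorem 7.** If a time-invariant mechanism is BDP at every $T$, then
$$
\rho_{\max}(u;y)\le\rho_*.\tag{6}
$$
Conversely, if $(u,y)$ is jointly Gaussian and $\rho_{\rm lin}(u;y)\le\rho_*$, then the mechanism is BDP at every $T$.

The proof shows that an attacker with a long record can simulate the benchmark channel in any dimension. Simulating Gaussian correlation from i.i.d. samples goes back to Witsenhausen [14]. Here we need the conditional law of the output for dependent samples, which we obtain by the method of Diaconis and Freedman [15].

*Proof.* The second statement follows from Lemma 2(b) and (d).

For the first, let $h$ be a bounded function of $y(0),\dots,y(k)$ with mean zero and variance one. Put $q=\operatorname{Var}\mathbb E[h(y)\mid u]$. By stationarity and density in $L^2$, it suffices to prove $\sqrt q\le\rho_*$.

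Let $n=T-k+1$, and define
$$
a=n^{-1/2}\bigl(h(y(t+\cdot))\bigr)_{t=0}^{n-1},\qquad b=\mathbb E[a\mid u].
$$
The $t$th coordinate of $\sqrt n\,b$ is a fixed function of $u(t+\cdot)$. Let $\widetilde a$ come from a second run with the same $u$ and an independent copy of $\omega$. Let $b'$ be computed from $u'$. All these processes are jointly ergodic, so almost surely
$$
|b|^2\to q,\quad |a-b|^2\to1-q,\quad (a-b)^\top(\widetilde a-b)\to0,\quad b^\top b'\to0.\tag{7}
$$
The third limit is zero because the two runs are conditionally independent given $u$.

For $\lambda\in\mathbb R^d$, put $\chi_T=\mathbb E[e^{{\rm j}\lambda^\top\Theta(a-b)}\mid u,\Theta]$, where ${\rm j}^2=-1$. Integrating over $\Theta$ first and using (7),
$$
\begin{aligned}
\mathbb E\chi_T&=\mathbb Ee^{-|\lambda|^2|a-b|^2/2}\to e^{-|\lambda|^2(1-q)/2},\\
\mathbb E|\chi_T|^2&=\mathbb Ee^{-|\lambda|^2|a-\widetilde a|^2/2}\to e^{-|\lambda|^2(1-q)}.
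\end{aligned}
$$
Hence $\chi_T\to e^{-|\lambda|^2(1-q)/2}$ in $L^2$ for each $\lambda$. The conditional law of $\Theta(a-b)$ therefore converges weakly, in probability, to $\mathcal N(0,(1-q)I)$.

By (7), the pair $(\Theta b,\Theta b')$ converges in law to $(\sqrt q\,G,\sqrt q\,G')$. Thus Lemma 6 applies with
$$
\nu=\mathcal N\bigl(\sqrt q\,G,(1-q)I\bigr).
$$
If $q=1$, take $d=1$ and $A=(0,\infty)$. Then $V(\nu(A))=1/4>\beta$, a contradiction. So $q<1$, and $V(\mathcal K_{\sqrt q}1_A(G))\le\beta$ for every $d$ and every finite union $A$ of boxes. Lemma 2(a) and (d) give $\sqrt q\le\rho_*$. ∎

By [10, Theorem 1], inequality (6) has an estimation meaning. For every square-integrable function $s(u)$, every estimator based on the entire output has mean squared error at least $(1-\rho_*^2)\operatorname{Var}s(u)$.

### C. Asymptotic analysis of arbitrary mechanisms

We now allow an unrelated mechanism at each horizon, with no restriction on its structure.

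**Theorem 8.** Suppose that $u$ is centered and $J_0=\mathbb E|u(0)|^2\in(0,\infty)$. For infinitely many $T$, let $Y_T$ be generated from $u$ by an arbitrary Markov kernel that is BDP at $T$. Suppose that there are $L>0$ and estimates $\widehat U_T$, computed from $Y_T$, such that
$$
\mathbb P\Bigl[\frac{|U_T-\widehat U_T|^2}{T+1}\le\frac{J_0}{1+L^2}\Bigr]\to1.\tag{8}
$$

(a) If $\gamma\ge\gamma_0>3/4$, then $L\le CL_*$, where $C$ depends only on $\gamma_0$.

(b) For fixed $\varepsilon$ and $\delta$, we have $L\le(1+o(1))L_*$ as $\gamma\to1$, uniformly over priors and mechanisms.

For a Gaussian prior, $y=u+u'/L_*$ is BDP by Theorem 7. With $\widehat U_T=\rho_*^2Y_T$, it satisfies (8) for every $L<L_*$.

*Proof.* Put $\sigma=(1+L^2)^{-1/2}$ and $\rho=L\sigma$. When a vector to be normalized is zero, use a fixed unit vector.

*Step 1: Removing common directions.* Let $x=U_T/|U_T|$ and $a_0=\widehat U_T/|\widehat U_T|$. By (8) and the ergodic theorem,
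$$
x^\top a_0\ge\rho-o_{\mathbb P}(1),\qquad \kappa:=\bigl(\mathbb E(x^\top x')^2\bigr)^{1/2}\to0.
$$
The number $\kappa$ is the Frobenius norm of $\mathbb Exx^\top$, so it bounds the eigenvalues of that matrix.

Let $\Pi$ project onto the eigenvectors of $\mathbb Ea_0a_0^\top$ with eigenvalues above $\sqrt\kappa$. Its rank is at most $\kappa^{-1/2}$. Therefore
$$
\mathbb E|\Pi x|^2\le\sqrt\kappa,\qquad \mathbb E\bigl(a_0^\top(I-\Pi)a_0'\bigr)^2\le\sqrt\kappa.
$$
In particular, $|(I-\Pi)a_0|\ge x^\top(I-\Pi)a_0\ge\rho-o_{\mathbb P}(1)$. Let $a$ be the normalization of $(I-\Pi)a_0$. Then $x^\top a\ge\rho-o_{\mathbb P}(1)$, while $x^\top x'$, $x^\top a'$ and $a^\top a'$ tend to zero in probability.

*Step 2: The limiting test.* Take $d=1$ in Lemma 6 and write
$$
\Theta a=rG+z,\qquad G=\Theta x,\quad r=x^\top a,\quad z=\Theta(a-rx).
$$
Let $\pi_T$ be the conditional law of $(r,z)$ given $(u,\Theta)$. The variable $G$ is standard normal and independent of $(u,\Theta-Gx^\top)$, hence of $\pi_T$. The measures $\mathbb E\pi_T$ are tight. Along a subsequence, $(G,\pi_T)$ therefore converges in law jointly with its counterpart for $(u',\Theta)$.

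The two limits are independent. To see this, consider functionals $h_0(G)\prod_{i=1}^k\int h_i\,d\pi_T$ with bounded continuous $h_i$. Such functionals determine the law. Express each integral through its own independent run of the mechanism. Given the unit vectors from all the runs, the expectation over $\Theta$ is a uniformly continuous function of their Gram matrix. The two diagonal blocks, belonging to $u$ and $u'$, are independent, and the off-diagonal block vanishes by Step 1. Expectations of products thus factor in the limit.

Call the limit $(G,\pi)$. Then $G$ and $\pi$ are independent. Under $\mathbb E\pi$, we have $r\ge\rho$, and $z$ given $r$ is $\mathcal N(0,1-r^2)$. The averaged law of $rG+z$ is standard normal and has no atoms. So Lemma 6 gives
$$
V(f_t)\le\beta\quad\text{for all }t,\qquad f_t:=\pi\{rG+z\le\sigma t\}.\tag{9}
$$

*Step 3: Three estimates.* Fix $\alpha_0\in(\sqrt{1-\gamma_0},1/2)$. For $\alpha\in(\sqrt\beta,\alpha_0]$, put $g=\mathsf Q^{-1}(\alpha)$ and $\Delta=Lg$. First, (9) gives
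$$
\mathbb P[f_t\le v]\ge\alpha\ \Longrightarrow\ \mathbb P[f_t\le\psi(v)]\ge1-\beta/\alpha>1-\alpha.\tag{10}
$$
Second, since $r\ge\rho$, the variable $f_{t+2\Delta}$ is at most $f_t$ evaluated with $G-2g$ in place of $G$. By (2),
$$
\mathbb P[f_t\le v]\ge1-\alpha\ \Longrightarrow\ \mathbb P[f_{t+2\Delta}\le v]\ge\alpha.\tag{11}
$$
Third, define $M>1$ by $1-1/M=2\mathsf Q(\mathsf Q^{-1}(\alpha_0)/2)$. For $t>0$,
$$
\mathbb P[f_{-t+\Delta/2}\le M\mathsf Q(t)]\ge\alpha,\qquad
\mathbb P[f_{t-\Delta/2}\ge1-M\mathsf Q(t)]\ge\alpha.\tag{12}
$$
Indeed, on $\{G\ge g/2\}$ we have $f_{-t+\Delta/2}\le\pi\{z\le-\sigma t\}$. The right side is independent of $G$ and has mean at most $\mathsf Q(t)$. By Markov's inequality and (1), the first probability is at least $\mathsf Q(g/2)(1-1/M)\ge\alpha$. The second is treated symmetrically.

*Step 4: Proof of (a).* Choose $b>0$ with $M\mathsf Q(b)=1/4$. By (1), $M\mathsf Q(s+b)\le\mathsf Q(s)$ for $s\ge0$. Let $v_0=\mathsf Q(\tau)$ and $v_{i+1}=\psi(v_i)$, so that $v_1=\Phi(\mu-\tau)$.

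Start from the first estimate in (12) with $t=\tau+b$, and alternate (10) and (11). For every $N\ge1$, this gives
$$
\mathbb P\bigl[f_{-\tau-b+\Delta/2+2(N-1)\Delta}\le v_N\bigr]>1-\alpha.
$$
Take $N=\lceil(\tau+2b)/\Delta\rceil$. The event above must meet the second event in (12) with $t=(2N-1)\Delta-\tau-b$. Hence
$$
v_N\ge1-M\mathsf Q(N\Delta-\tau-b)\ge3/4.\tag{13}
$$

If $N=1$, then (13) gives $\mu-\tau>2/3$ and
$$
M\mathsf Q(\Delta-\tau-b)\ge\mathsf Q(\mu-\tau)\ge M\mathsf Q(\mu-\tau+b).
$$
Thus $\Delta\le\mu+2b\le(1+3b)\mu$.

If $N\ge2$, then $N\le2(\tau+2b)/\Delta$. Since $\psi(v)/v$ decreases, $v_N\le v_0(v_1/v_0)^N$. Concavity of $\log\Phi$ and (1) give $\log(v_1/v_0)\le\mu(\tau+1)$. Together with (13) and $v_0\le e^{-\tau^2/2}/2$, this yields
$$
\Delta\le\frac{2(\tau+2b)(\tau+1)}{\tau^2/2+\log(3/2)}\,\mu.
$$

In both cases $\Delta\le C_1\mu$, where $C_1$ depends only on $\gamma_0$. Letting $\alpha\downarrow\sqrt\beta$ gives $L\le C_1\mu/\mathsf Q^{-1}(\sqrt\beta)$. The ratio $\mathsf Q^{-1}(\beta)/\mathsf Q^{-1}(\sqrt\beta)$ is bounded on $(0,1-\gamma_0]$, so (5) proves (a).

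*Step 5: Proof of (b).* Fix $\bar\mu>\mu$, and now put $g=\bar\mu/(2\rho)$ and $t_0=-\varepsilon/\mu$. By (a) and (5), $L\to0$ and $g\to\infty$ uniformly as $\beta\to0$. On $\{G\le-g,\ G'\ge g\}$,
$$
f_{t_0/\sigma}-e^\varepsilon f'_{t_0/\sigma}\ge X:=\pi\{z\le t_0+rg\}-e^\varepsilon\pi'\{z\le t_0-rg\}.
$$
Here $rg\ge\bar\mu/2$. For $r\le g^{-1/2}$, the variance of $z$ tends to one uniformly. For larger $r$, we have $rg\ge\sqrt g\to\infty$. Therefore
$$
\mathbb EX\ge\Phi(t_0+\bar\mu/2)-e^\varepsilon\Phi(t_0-\bar\mu/2)-o(1).
$$
By (3), this eventually exceeds $\delta+c$ for some $c=c(\varepsilon,\delta,\bar\mu)>0$. Since $X\le1$, we get $\mathbb P[X>\delta]\ge c$. The variable $X$ is independent of $(G,G')$, so (9) gives $\beta\ge c\,\mathsf Q(g)^2$. Consequently,
$$
L\le(1+o(1))\frac{\bar\mu}{2\sqrt{\log(1/\beta)}}.
$$
Both bounds in (5) are asymptotic to $\mu/(2\sqrt{\log(1/\beta)})$. Letting $\bar\mu\downarrow\mu$ finishes the proof. ∎

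The next example shows that (a) fails with $C=1$. It also shows that weak mixing of $\omega$ cannot be omitted from Theorem 7.

**Example 9.** Let $u$ be scalar standard Gaussian white noise, $e^\varepsilon=2$ and $\kappa=10^{-3}$. Toss one coin for the whole trajectory. With probability $\kappa$ publish $y=u$, and otherwise publish $y=\rho u+\sqrt{1-\rho^2}\,u'$. The estimate $\rho Y_T$ satisfies (8) for every $L<L_\rho:=\rho/\sqrt{1-\rho^2}$. We show that, for small $\rho$, there are $\delta$ and $\gamma>0.9$ for which this mechanism is BDP at all horizons although $\rho>\rho_*$.

Write $\Psi_\delta$ to display the dependence on $\delta$. For a set $\mathcal S$ of Gaussian measure $p$, the conditional probability is $f=(1-\kappa)h+\kappa1_{\mathcal S}$, where $h=\mathcal K_\rho1_{\mathcal S}$. Separating the event $U_T\in\mathcal S$ gives
$$
V(f)\le p+\Psi_{\delta/(1-\kappa)}(\rho).
$$
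For $p\ge\rho^3$, Nelson's inequality $\|\mathcal K_\rho k\|_2\le\|k\|_{1+\rho^2}$ [16] gives $\operatorname{Var}(h/p)\le\rho^{-6\rho^2}-1\to0$. So, with probability $1-o(1)$, the values of $h$ at both inputs lie in $[3p/4,5p/4]$. In that case, $f>\psi(f')$ requires $U_T\in\mathcal S$ and $p<5\kappa$. Hence, for small $\rho$ and all $T$ and $\mathcal S$,
$$
V(f)\le\beta_\delta:=\max\{0.01,\ \rho^3+\Psi_{\delta/(1-\kappa)}(\rho)\}.
$$

Put $\delta_i=(1-\kappa)^i/4$. By (4), $\Psi_{\delta_0}(\rho)\to0$. For small $\rho$, we have $\Phi(L_\rho-2/L_\rho)\ge3\mathsf Q(2/L_\rho)$. Thus $\delta\le\mathsf Q(2/L_\rho)$ implies $\mu\le L_\rho$, and then $\Psi_\delta(\rho)\ge\mathsf Q(1/2)^2>0.09$. The nondecreasing sequence $\Psi_{\delta_i}(\rho)$ therefore crosses $[0.04,0.09]$ within $O(\rho^{-2})$ steps. One of the steps meeting this interval, say from $i-1$ to $i$, is larger than $\rho^3$. With $\delta=\delta_i$ and $\beta=\beta_\delta<0.1$, the mechanism is BDP and $\Psi_\delta(\rho)>\beta$. ∎

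## IV. Design of mechanism

In this section, *private* means BDP at every horizon. A stable linear system is a causal, time-invariant one with a summable impulse response.

### A. Minimization of the noise

Let $s$ be a square-integrable, time-invariant function of $u$, and suppose that $y=s+w$ is published. The noise may be non-Gaussian and may depend on $u$.

**Theorem 10.** Suppose that $y=s+w$ is a private time-invariant mechanism, $w$ has finite variance, and $\mathbb E[w(t)\mid u]=0$. Then
$$
\operatorname{Cov}(W_T)\succeq L_*^{-2}\operatorname{Cov}(S_T)\quad\text{for every }T.
$$
If $u$ is centered Gaussian and $s$ is the output of a stable linear system, then $w=s'/L_*$ is private and gives equality for every $T$.

*Proof.* Applying (6) to $\ell^\top Y_T$ gives
$$
\operatorname{Var}(\ell^\top S_T)\le\rho_*^2\bigl(\operatorname{Var}(\ell^\top S_T)+\operatorname{Var}(\ell^\top W_T)\bigr),
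$$
which is the claimed bound. For $w=s'/L_*$, the pair $(u,y)$ is Gaussian and $\rho_{\rm lin}\le\rho_*$. Theorem 7 applies. ∎

For Gaussian priors, the noise shape found in [6] is thus optimal among all unbiased time-invariant mechanisms, simultaneously for all quadratic losses. Its optimal scale does not depend on the horizon.

### B. Optimal controller

Consider a plant with control input $u_p$, performance output $e$ and published output $y$:
$$
e=e_0+\mathcal P_eu_p,\qquad y=y_0+\mathcal P_yu_p.
$$
Here $\mathcal P_e$ and $\mathcal P_y$ are stable linear systems. Let $p_0$ be the measurement after the known effect of past controls has been subtracted. A *controller* generates a signal $u_p$ of finite variance as a time-invariant measurable function of $\{p_0(k):k\le t\}$ and of an independent, weakly mixing process $\omega$.

**Theorem 11.** Suppose that $x=(u,e_0,y_0,p_0)$ is a centered, weakly mixing Gaussian process. For every private controller, there is a private controller of the form $\widehat u_p+v$ that gives the same means and covariance functions of $(u,e,y,u_p)$. Here $\widehat u_p$ is causal and linear in $p_0$, and $v$ is an independent stationary Gaussian process.

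*Proof.* The Gaussian residual $x-\mathbb E[x\mid u]$ is weakly mixing and independent of $u$. Appending it to $\omega$ shows that the closed loop is a time-invariant mechanism. Hence $\rho_{\rm lin}(u;y)\le\rho_*$.

Let $\widehat u_p(t)$ be the orthogonal projection of $u_p(t)$ onto the closed linear span of $\{p_0(k):k\le t\}$. Each sample of $x$ is the sum of an element of this span and a centered term independent of $(\{p_0(k):k\le t\},\omega)$. So $u_p-\widehat u_p$ is uncorrelated with all of $x$.

Let $v$ be an independent Gaussian process with the mean and covariance function of $u_p-\widehat u_p$. After centering, its spectral measure has no atoms, so it is weakly mixing. Replacing $u_p$ by $\widehat u_p+v$ preserves all first and second moments, and therefore preserves $\rho_{\rm lin}$. The new closed loop is Gaussian, so it is private by Theorem 7. ∎

In the tracking problem of [6], the optimal cost has a simple form. Let the reference $u$ be centered, square-integrable and observed by the controller. Let $y=\mathcal P_yu_p$ and $J=\mathbb E|u(0)-y(0)|^2$. Write $J_0=\mathbb E|u(0)|^2$ for the cost without control, $J_1$ for the infimum of $J$ over all controllers, and $J_*$ for the infimum over private controllers.

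**Theorem 12.** For every such prior,
$$
J_*\ge(1-\rho_*^2)J_0+\rho_*^2J_1.\tag{14}
$$
If $u$ is Gaussian, equality holds. The optimum is approached by taking a nearly optimal linear controller for the problem without privacy and replacing its reference by
$$
\widehat u=\rho_*^2u+\rho_*\sqrt{1-\rho_*^2}\,u'.
$$

*Proof.* Subtracting the mean of $u_p$ preserves privacy and does not increase $J$, so assume that the mean is zero. The signal $\mathbb E[u_p\mid u]$ defines a deterministic controller, whose output is $\bar y=\mathbb E[y\mid u]$. By (6), $\mathbb E|\bar y(0)|^2\le\rho_*^2\mathbb E|y(0)|^2$. Therefore
$$
\begin{aligned}
J&\ge J_0-2\mathbb E\,u(0)^\top\bar y(0)+\rho_*^{-2}\mathbb E|\bar y(0)|^2\\
&=(1-\rho_*^2)J_0+\rho_*^2\,\mathbb E|u(0)-\rho_*^{-2}\bar y(0)|^2.
\end{aligned}
$$
The last expectation is at least $J_1$, which proves (14).

For Gaussian $u$, the projection in the proof of Theorem 11 does not increase $J$. So linear controllers with finite impulse response approach $J_1$. Let $\mathcal H$ be the resulting map from reference to output. The output $\mathcal H\widehat u$ is private by Theorem 7. The covariance function of $\widehat u$ and its cross-covariance with $u$ both equal $\rho_*^2$ times the covariance function of $u$. Hence
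$$
\mathbb E|u(0)-\mathcal H\widehat u(0)|^2=(1-\rho_*^2)J_0+\rho_*^2\,\mathbb E|u(0)-\mathcal Hu(0)|^2.\tag{15}
$$
This proves equality in (14). ∎

### C. Non-Gaussian priors

Gaussian noise can fail completely when the prior has outliers. Suppose that $u$ is scalar and i.i.d. with a regularly varying right tail, and that $y=u+w$ with independent Gaussian white noise $w$. The events $\{u(0)>t\}$ and $\{y(0)>t\}$ and their intersection have asymptotically equal probabilities as $t\to\infty$. Thus $\rho_{\max}=1$, and by Theorem 7 no noise variance gives privacy.

A different mechanism recovers the Gaussian trade-off for small $\delta$. It uses the binary randomizer familiar from local differential privacy [17].

**Theorem 13.** Let $u=\mathcal G\xi$, where $\mathcal G$ and its inverse are stable linear systems. Suppose that all scalar entries $\xi_i$ of $\xi$ are i.i.d. with mean zero and variance one. Fix this prior, the plant, $\varepsilon$ and $\gamma$. As $\delta\to0$,
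$$
\rho_*\sim\rho_0:=\frac{\varepsilon}{2\,\mathsf Q^{-1}(\beta)\sqrt{\log(1/\delta)}},\qquad
J_0-J_*=(1+o(1))\,\rho_*^2\,(J_0-J_1).
$$

We first prove a tail bound by Bobkov's tensorization method [18]. Write $\operatorname{Var}_i$ for the variance in the $i$th variable with the others fixed.

**Lemma 14.** Let each $D_k$ be a bounded function of finitely many independent variables, with a distribution symmetric about zero. Suppose that changing one variable changes $D_k$ by at most $\eta_k\to0$, and that $\sum_i\operatorname{Var}_iD_k\le s^2$ everywhere, where $s>0$. Then
$$
\limsup_k\mathbb P[D_k\ge t]\le\mathsf Q(t/s)\quad\text{for }t>0.
$$

*Proof.* The function $\mathcal I=\phi\circ\Phi^{-1}$ has second derivative $-1/\mathcal I$. Fix $c\in(0,1/2)$ and $\kappa>1$. For a random variable $f$ in $[c,1-c]$, Taylor's formula gives
$$
\mathcal I(\mathbb Ef)-\mathbb E\mathcal I(f)=(1+o(1))\frac{\operatorname{Var}f}{2\mathcal I(\mathbb Ef)},
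$$
uniformly as the oscillation of $f$ tends to zero. Expanding the square root below then shows that, for small enough oscillation,
$$
\mathcal I(\mathbb Ef)\le\mathbb E\Bigl(\mathcal I(f)^2+\kappa\sum_i\operatorname{Var}_if\Bigr)^{1/2}\tag{16}
$$
holds for functions of one variable.

By induction, (16) holds for any number of variables if the oscillation in each is equally small. Indeed, apply the one-variable case to the average $\bar f$ of $f$ over all but the last variable, say the $n$th. Bound $\mathcal I(\bar f)$ by the induction hypothesis, and bound $(\operatorname{Var}\bar f)^{1/2}$ by the average of $(\operatorname{Var}_nf)^{1/2}$. Minkowski's inequality completes the step.

By the Efron–Stein inequality, $\operatorname{Var}D_k\le s^2$. It therefore suffices to treat a subsequence that converges in law to some $D$. For $w>0$, apply (16) to $f=H(D_k)$, where $H(x)=c+(1-2c)\Phi((t-x)/w)$. With a dot denoting the derivative,
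$$
\operatorname{Var}_if\le\bigl(|\dot H(D_k)|+O(\eta_k)\bigr)^2\operatorname{Var}_iD_k.
$$
Let $k\to\infty$, and then $\kappa\downarrow1$ and $c\downarrow0$. For $F(t)=\mathbb E\Phi((t-D)/w)$, we obtain
$$
\mathcal I(F(t))\le\sqrt{w^2+s^2}\,\dot F(t).
$$
Since $F(0)=1/2$, integration gives $F(t)\ge\Phi(t/\sqrt{w^2+s^2})$ for $t\ge0$. Letting $w\downarrow0$ yields $\mathbb P[D\ge t]\le\mathsf Q(t/s)$ at positive continuity points, and hence at all $t>0$. The portmanteau theorem finishes the proof. ∎

*Proof of Theorem 13.* Fix $\eta\in(0,1)$. By truncating and standardizing, choose bounded i.i.d. variables $X_i=x(\xi_i)$ with mean zero, variance one and $\mathbb E\xi_iX_i\ge1-\eta$. Put $\lambda=(1-\eta)\rho_0$. Given $\xi$, draw independent signs $B_i\in\{-1,1\}$ with means $\lambda X_i$, which is possible for small $\delta$.

*Step 1: The signs are private.* We claim that, for small $\delta$, we have $V(f)\le\beta$ whenever $f=\mathbb E[h(B)\mid\xi]$ and $h$ takes values in $[0,1]$. By martingale convergence and lower semicontinuity, we may assume that $h$ depends on finitely many signs.

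Put $c=\delta/(e^\varepsilon-1)$. The event $f>\psi(f')$ is the event $D>\varepsilon$, where
$$
D=\log(f+c)-\log(f'+c).
$$
For fixed $X$, tilt the product law of $B$ by the density $(h+c)/(f+c)$. Write $\lambda X_i+a_i$ for the tilted mean of $B_i$. The relative entropy of the tilted law is at most $\log(1+1/c)$. Superadditivity of relative entropy and Pinsker's inequality give, as in [19],
$$
\sum_ia_i^2\le2\log(1+1/c).
$$
Since $B_i/(1+\lambda X_iB_i)=(B_i-\lambda X_i)/(1-\lambda^2X_i^2)$, replacing $X_i$ by $\widetilde X_i$ multiplies $f+c$ by
$$
1+\frac{\lambda(\widetilde X_i-X_i)a_i}{1-\lambda^2X_i^2}.
$$
Thus one variable changes $D$ by $O(\lambda)$, and $\operatorname{Var}_i\log(f+c)\le(1+O(\lambda))\lambda^2a_i^2$. Summing over the variables of both inputs gives, uniformly in $h$,
$$
\sum_i\operatorname{Var}_iD\le(4+o(1))\lambda^2\log(1/\delta)=(1+o(1))\Bigl(\frac{(1-\eta)\varepsilon}{\mathsf Q^{-1}(\beta)}\Bigr)^2.
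$$
By Lemma 14, $\limsup V(f)<\beta$ along every sequence of functions $h$ with $\delta\to0$. This proves the claim.

*Step 2: Performance.* Let $\rho=\mathbb E\xi_iB_i\ge(1-\eta)^2\rho_0$. Theorem 7, applied to the signs, gives $\rho_*\ge\rho$.

Linear controllers again approach $J_1$. Indeed, projecting a controller onto the linear span of $\xi$ does not increase $J$, and the projection is causal because the innovations are independent. Feed such a controller with $\widehat u=\rho\,\mathcal GB$, which can be computed causally from $u$. The output is private by Step 1. The covariance calculation in (15) holds with $\rho$ in place of $\rho_*$. Together with (14), this gives
$$
(1-\eta)^4\rho_0^2(J_0-J_1)\le J_0-J_*\le\rho_*^2(J_0-J_1).
$$

*Step 3: Upper bound on $\rho_*$.* Put $L=(1+\eta)\rho_0$ and $t=\sqrt{2\log(1/\delta)}/(1+\eta/2)$. The product $tL$ does not depend on $\delta$. In the benchmark channel with this $L$, a half-line gives $f=\Phi(LG-t)$. As $\delta\to0$, we have $f/\Phi(-t)\to e^{tLG}$ and $\delta/\Phi(-t)\to0$. Hence
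$$
V(f)\to\mathsf Q\Bigl(\frac{\varepsilon}{\sqrt2\,tL}\Bigr)=\mathsf Q\Bigl(\frac{1+\eta/2}{1+\eta}\,\mathsf Q^{-1}(\beta)\Bigr)>\beta.
$$
So $\rho_*\le L_*\le(1+\eta)\rho_0$ for small $\delta$. Letting $\eta\downarrow0$ proves both statements. ∎

## V. Numerical example

Consider a scalar Gaussian reference with $\varepsilon=100$ and $\delta=0.1$, as in [6], and take $\gamma=0.99$. Then $\mu\approx12.99$. By Theorem 10 and (5), the minimum ratio of unbiased noise power to signal power satisfies
$$
0.038\le L_*^{-2}\le0.065.
$$
The upper value suffices for all horizons at once, and no unbiased time-invariant mechanism can go below the lower value. For comparison, the sufficient condition of [6] requires a ratio of about $1.64$ at $T=100$, and this ratio grows like $0.012\,T$.

For the stricter choice $\varepsilon=1$, $\delta=0.01$ and $\gamma=0.99$, we have $\mu\approx0.533$ and $0.025\le\rho_*^2\le0.042$. By Theorem 12, a private time-invariant controller retains at most $4.2\%$ of the cost reduction $J_0-J_1$, for any stable plant and any prior covered by that theorem. For a Gaussian prior, $2.5\%$ is achievable.

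## VI. Conclusion

For weakly mixing priors and time-invariant mechanisms, BDP at all horizons imposes a sharp bound on maximal correlation. For Gaussian priors, this determines the minimum unbiased noise and the optimal tracking cost, and it shows that nonlinear time-invariant control gives no advantage for stable linear plants with quadratic costs.

The constant $\rho_*$ is defined variationally; we have given the explicit bounds (5) and its asymptotics as $\gamma\to1$ and as $\delta\to0$. For non-Gaussian linear processes, the optimum is determined only as $\delta\to0$. For mechanisms without time invariance, Theorem 8 bounds the possible gain and Example 9 shows that it can be positive, but its exact value remains open.
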